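# A Universal Threshold for Linear-Cost Message Passing on Random Regular Gallager Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decoders that exchange bits along the Tanner graph of a random regular Gallager code of length $N$. The update rules and their order are arbitrary, and may be designed with full knowledge of the code. An oracle that sees the transmitted and received words may broadcast advice. The order of the updates may depend on the data only through this advice. On the erasure, binary symmetric and Gaussian channels, we prove that for every noise level above the belief propagation threshold there is $c>0$ with the following property. Every such decoder with $O(N)$ exchanged bits and $cN$ bits of advice leaves a positive fraction of errors, except with probability $e^{-cN}$. On a general binary-input memoryless channel, its error rate is essentially at least that of belief propagation helped by an arbitrarily small fraction of revealed bits. The proof exhibits an extensive barrier in a Bethe free energy attached to the computation itself.

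## 1 Introduction

Sparse-graph codes show a clear gap between optimal and fast inference. For the regular $(6,3)$ Gallager code [2] on the erasure channel, optimal decoding works up to $p_c\approx0.4882$, while belief propagation (BP) stops at $p_d\approx0.4294$. On the binary symmetric channel the two values are about $0.100$ and $0.084$.

Franz, Leone, Montanari and Ricci-Tersenghi [1] proposed that $p_d$ is a property of the code rather than of BP: no iterative linear-time decoder should have a larger threshold. Their evidence came from replica calculations and annealing experiments. They asked for an analysis of wider classes of algorithms, and ultimately of all linear-time ones.

The classical argument for the optimality of BP is local. If a decision depends only on a tree-like neighborhood, BP makes the best use of that neighborhood [3]; see [4] for a broad version of this principle. Linear cost, however, does not imply locality. A serial schedule of $O(N)$ steps can have depth of order $N$, carry information around cycles, and compute parities of the whole received word. The local argument also says nothing about decoders that guess a small fraction of the bits, or keep the best of exponentially many runs.

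Other rigorous results address different questions. Korada and Urbanke [5] allow unboundedly many iterations of specific decoders, below threshold. Sahai and Grover [6] bound neighborhood sizes in terms of the gap to capacity. Ghazi and Lee [7] treat convex hierarchies. For rank-one matrix estimation, message passing is optimal among polynomials of degree $o(N)$ [8], but the decoders considered here need not have low degree.

We prove the proposal of [1] for regular codes and for all decoders that pass $O(N)$ bits along the Tanner graph in a prescribed order. The result survives $cN$ bits of arbitrary global advice, with $c$ independent of the constant in $O(N)$. It does not cover arbitrary random-access algorithms.

The picture behind the proof has three parts.

1. Regard the whole run of a decoder as a spin configuration. On a random graph, its Bethe free energy is at most the information supplied from outside, up to $o(N)$.
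2. A small free energy forces almost every node to receive nearly independent inputs, as in the cavity method. The exceptional nodes cannot start an avalanche.
3. Away from these nodes, a supersolution of density evolution bounds the information on every edge at all times.

Several tools are borrowed. The monotonicity of Bethe entropy and its first-moment meaning come from the theory of Bowen's $f$-invariant and of typical processes [9,10]. We also use the pinning lemma [11], causal conditioning [12], and a simulation theorem for interactive channels from differential privacy [13]. Controlling a bad set by expansion is in the spirit of [14].

Section 2 defines the decoders and states the results. Section 3 introduces the free energy and reduces the main theorem to a barrier estimate, which Section 4 proves. Section 5 lists open problems. Three calculations are placed in the Appendices.

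## 2 Gallager codes, iterative decoders and density evolution

### 2.1 Codes …

Fix $2\le l<k$. The Tanner graph $G$ has $N$ variable nodes of degree $l$ and $M=Nl/k$ check nodes of degree $k$, joined by a uniform matching of their sockets. "With high probability" refers to $G$, as $N\to\infty$. Logarithms are natural.

For $x\in\{\pm1\}^N$, let $x_e$ be the spin at the variable end of the edge $e$. Codewords satisfy $\prod_{e\in\partial a}x_e=1$ for every check $a$, so there are at least $2^{N-M}$ of them. A uniform codeword $x$ is sent through a binary-input memoryless channel $Q$, and $y$ is received.

Write $W\preceq W'$ if the channel $W$ is a degraded version of $W'$. Let $W_\alpha$ be the channel that reveals its input with probability $\alpha$, and otherwise acts as $W$. We identify a channel with the law of the posterior mean of a uniform input. Monotone sequences of channels converge weakly.

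Attach $l-1$ checks to a root spin, and draw their other spins uniformly subject to the checks. Observe the root through $Q$ and the other spins through $W$. The resulting channel from the root is denoted by $\mathcal TW$. This is the density evolution map; it is monotone and continuous. Let $\mathrm{err}(W)$ be the least error probability for a uniform root in the same experiment with $l$ checks. Starting from the useless channel $W^0$, put

$$W^*(Q)=\lim_n\mathcal T^nW^0,\qquad P_{\rm BP}(Q)=\mathrm{err}(W^*(Q)).$$

This is the bit error rate of BP as given by density evolution. For $Q_\alpha$, the density evolution map is $W\mapsto(\mathcal TW)_\alpha$.

### 2.2 … and decoders

An *iterative decoder with $A$ bits of advice* works as follows.

1. An oracle computes an arbitrary $A$-bit function of $(x,y)$ and announces it to all nodes.
2. The advice selects a *schedule*, which is a finite sequence of directed edges. Each entry is called a *slot*.
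3. At each slot, the tail of the edge sends one bit to its head. The bit is an arbitrary function of the advice, of the bits that the node has received, and of $y_i$ if the node is the variable $i$.
4. Each variable node outputs $\hat x_i$, a function of the same data.

The oracle, the schedule and all rules may depend on $G$ and on shared randomness. Local memory and local computation are unlimited.

The definition includes quantized BP, min-sum, bit flipping and simulated annealing, in parallel, serial or random order. The advice can supply guessed bits, the solution of a dense subsystem, or the index of the best among $2^A$ runs.

### 2.3 Results

**Theorem 1.** *Fix $2\le l<k$, a binary-input memoryless channel $Q$, and $\alpha,\varepsilon\in(0,1)$. There is $c>0$ such that, with high probability, $G$ has the following property. Consider any iterative decoder with at most $cN$ bits of advice that sends either*

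*(a) at most $c\log\log N$ bits along each edge, or*

*(b) at most $cN\log\log\log N$ bits in total.*

*Then*

$$\mathbb P\Big\{\tfrac1N\#\{i:\hat x_i\ne x_i\}\le P_{\rm BP}(Q_\alpha)-\varepsilon\Big\}\le e^{-cN}.$$

In particular, (b) covers every decoder that sends $O(N)$ bits. For the standard channels, the parameter $\alpha$ does not move the threshold.

**Theorem 2.** *Let $Q^p$ be the erasure, binary symmetric or Gaussian channel with noise level $p$, and let $p_d=\sup\{p:P_{\rm BP}(Q^p)=0\}$. Then $\lim_{\alpha\downarrow0}P_{\rm BP}(Q^p_\alpha)$ is positive for every $p>p_d$. It equals $P_{\rm BP}(Q^p)$ outside a countable set of $p$.*

Theorem 2 is proved in Appendix C. Below $p_d$, finitely many rounds of finely quantized BP reach any prescribed positive error rate with $O(N)$ bits. Hence $p_d$ is exactly the threshold of the linear-cost decoders of Section 2.2.

Some bound on communication is necessary. For $l\ge3$ the graph has diameter $O(\log N)$ with high probability. If $Q$ has finitely many outputs, $O(N\log N)$ bits therefore suffice to collect $y$ at one node, decode optimally, and return the answers.

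## 3 Statistical mechanics formulation and a replica bound

Until the last steps of Section 3.3, and throughout Section 4, $Q$ has finitely many outputs and the decoder is deterministic and has no advice.

### 3.1 The free energy of a computation

Put $\xi_i=(x_i,y_i)$ at a variable and $\xi_a=(x_e)_{e\in\partial a}$ at a check. Their reference laws are $\pi_i(x_i,y_i)=\frac12Q(y_i|x_i)$ and the uniform law $\pi_a$ on patterns satisfying the check. Let $h_e$ be the transcript on $e$, in both directions, and set

$$X_e=(x_e,h_e),\qquad X_v=\big(\xi_v,(h_e)_{e\in\partial v}\big).$$

Let $\mu$ be the law of $(x,y)$ conditioned on an event of positive probability. Under $\mu$, define the Bethe entropy and the Bethe free energy by

$$S(X)=\sum_vH(X_v)-\sum_eH(X_e),\qquad 
\Phi=\sum_v\mathbb E\log\frac1{\pi_v(\xi_v)}-Nl\log2-S(X).$$

The sums run over all nodes and all undirected edges of $G$.

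### 3.2 Two bounds

The first bound says that the Bethe entropy of a pure state is not smaller than its true entropy. It is proved with replicas in Appendix A. Put $q=\lfloor(\log N)^{1/(2k)}\rfloor$.

**Proposition 3.** *With high probability the following holds, uniformly over all random labelings $(Z_e)$ of the edges by $q$ symbols. If the average of $I(Z_e;Z_{e'})$ over all ordered pairs of edges is at most $N^{-2/5}$, then*

$$H(Z)\le\sum_vH(Z_{\partial v})-\sum_eH(Z_e)+o(N).$$

The second bound is the barrier. It places no restriction on the length of the schedule.

**Proposition 4.** *For $\alpha,\varepsilon\in(0,1)$ there is $\eta>0$ such that, with high probability, the following holds for every decoder and every $\mu$. If $\Phi\le\eta N$, then the expected fraction of errors under $\mu$ is at least $P_{\rm BP}(Q_\alpha)-\varepsilon/2$.*

### 3.3 Proof of Theorem 1

First suppose that each edge carries at most $B_0=\lfloor\log_2q\rfloor-1$ bits, so that $X_e$ takes at most $q$ values. Let $\mathcal A$ be the event in the theorem. We show that $\mathbb P(\mathcal A)<e^{-\eta N/2}$. Suppose not, and condition on $\mathcal A$.

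Let $m=\lceil\sqrt N\rceil$, and let $e,e_1,e_2,\dots$ be independent uniform edges. By the chain rule,

$$\sum_{j<m}\mathbb E\,I(X_e;X_{e_{j+1}}\mid X_{e_1},\dots,X_{e_j})\le\log q .$$

So conditioning on some set of fewer than $m$ edge variables makes the average pairwise information at most $(\log q)/m$. The values of these variables for which it is at most $2(\log q)/m$ have total probability at least $1/2$. One of them has probability at least $q^{-m}/2$.

Fixing that value gives an event $\mathcal A'\subseteq\mathcal A$ with $\mathbb P(\mathcal A')\ge e^{-\eta N/2-o(N)}$. Proposition 3 applies to $(X_e)$ under $\mu=\mathbb P(\cdot|\mathcal A')$. Since $H(y|(X_e)_e)\le\sum_iH(y_i|(X_e)_{e\in\partial i})$, it gives

$$H_\mu(x,y)\le S(X)+o(N).$$

On the other hand,

$$H_\mu(x,y)\ge(N-M)\log2+\sum_i\mathbb E_\mu\log\frac1{Q(y_i|x_i)}+\log\mathbb P(\mathcal A').$$

The first two terms on the right add up to $\Phi+S(X)$. Hence $\Phi\le\eta N$ for large $N$. This contradicts Proposition 4, because $\mu$ is supported on $\mathcal A$.

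Randomized decoders follow by conditioning on their randomness. For a general $Q$, Lemma 10 below gives a finite-output channel $Q'$ with $Q\preceq Q'\preceq Q_{\alpha/2}$. A decoder for $Q$ yields a randomized decoder for $Q'$. Apply the bound to $Q'$ with $\alpha/2$, and note that $Q'_{\alpha/2}\preceq Q_\alpha$. A union bound over the advice multiplies the probability by at most $2^A$. This proves (a).

For (b), fix the advice and let $n_B$ count the edges carrying at least $B$ bits. Since $\sum_Bn_B\le cN\log\log\log N$ and $\sum_{B\le B_0}1/B\sim\log\log\log N$, some $B\le B_0$ satisfies $Bn_B\le2cN$. Delete all slots on these $n_B$ edges. Let the oracle announce the decisions of their endpoints, and all bits that these endpoints send along the remaining edges. This costs at most $6kcN$ further bits of advice, and no edge now carries more than $B_0$ bits. The previous bound applies when $c$ is small. ∎

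## 4 The general channel: the free energy barrier

We prove Proposition 4. Only two properties of $G$ are needed, and both hold with high probability.

**(G1)** For each $\theta\in(0,1)$ there is $\delta\in(0,1)$ such that every set of $s\le\delta N$ nodes spans at most $(1+\theta)s$ edges.

**(G2)** For each fixed $r$, at most $\sqrt N$ nodes lie on cycles of length at most $r$.

For (G1), the expected number of violating sets of size $s$ is at most $(C(s/N)^\theta)^s$. For (G2), the expected number of short cycles is bounded.

### 4.1 Passing to the tree

Let $\mathbb T$ be the universal cover of $G$, with one tree for each component. A *field* is a family of finite-valued random variables $(Y_v,Y_e)$ on $\mathbb T$ whose law is invariant under covering transformations, and in which $Y_e$ is a function of the variable at either endpoint. Its Bethe entropy $S(Y)$ is computed with one lift of each node and edge of $G$. The field is *Markov* if the two sides of each edge $e$ are independent given $Y_e$.

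An *exchange* along $e=(v\to u)$ appends a function $b$ of $Y_v$ to both $Y_e$ and $Y_u$, at all lifts of $e$.

**Lemma 5.** *An exchange cannot increase $S$. Applied to a Markov field, it preserves both $S$ and the Markov property.*

*Proof.* The change in $S$ is $H(b|Y_u)-H(b|Y_e)=-I(b;Y_u|Y_e)$, which vanishes for a Markov field. Two conditionally independent sides stay independent when a function of one side is revealed. Exchanges at other edges take place within one side. ∎

Glue the laws of the $X_v$ under $\mu$ along the edges of $\mathbb T$. This gives a Markov field, again denoted by $X$. Every node obeys its decoding rule, and $\Phi$ and all bit error probabilities are unchanged. From now on we work with this field.

### 4.2 Sources, flags and levels

Fix an even integer $L\ge2$ and a small $\tau>0$. For the analysis, every message will carry a *level* in $\{0,\dots,2L\}$ besides its bit. The current level of a directed edge is the largest level sent along it so far, initially $0$. Some nodes will become *flagged*, as defined below. A node $v$ sending along $e$ uses the following rule.

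- It sends level $2L$ if it is flagged, or if at least two of its other incoming edges have positive level.
- Otherwise it sends $\max(0,r-1)$, where $r$ is the largest level of its other incoming edges.

Henceforth $h_e$, $X_e$ and $X_v$ include the levels.

A *source* on a directed edge is a random device holding a spin $\sigma$. It receives an input at each slot of the reverse edge and replies at each slot of the edge itself. Its *kernel* $K(h|\sigma)$ is the product of the conditional probabilities of the replies in the transcript $h$. A *policy* chooses each input as a function of the earlier replies. For $e=(v\to u)$ we consider two sources.

- The *true source* $K_e$ replies with the conditional law, in the field, of the next message given $x_e=\sigma$ and the earlier transcript on $e$.
- The *cavity source* $\hat K_e$ draws $\xi_v$ from $\pi_v(\cdot|x_e=\sigma)$, attaches independent true sources to the other edges entering $v$, and runs the rule of $v$.

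Conditional laws on null events are chosen arbitrarily.

At a slot of $e$ with earlier transcript $h$, let $\rho$ and $\hat\rho$ be the laws of the next reply under these two sources. Put

$$\omega=\hat\rho\{b:\hat\rho(b)>e^\tau\rho(b)\}.$$

The edge *trips* at this slot if $\hat K_e(h|\sigma)>e^\tau K_e(h|\sigma)$, or if the sum of $\omega$ over its slots so far, this one included, exceeds $\tau$. A node is *flagged* once an edge entering it has tripped.

These definitions proceed by induction on time, since a level sent at time $t$ depends only on trips before $t$. A node can determine its flag from $\xi_v$ and its transcripts. Thus appending the levels is a sequence of exchanges, and by Lemma 5 it leaves $\Phi$ unchanged.

Let $\hat\nu_v$ be the law of $X_v$ when $\xi_v\sim\pi_v$ and independent true sources are attached to all edges entering $v$. Let $\kappa_v$ be the relative entropy of the actual law of $X_v$ with respect to $\hat\nu_v$. Put $d_e=\log2-H(x_e)$.

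**Lemma 6.** *There are constants $C=C(k,l)$ and $C_\tau=C(k,l,\tau)$ such that*

$$\sum_v\kappa_v+\sum_ed_e\le C\Phi,\qquad \sum_v\mathbb P(v\text{ is ever flagged})\le C_\tau\Phi .$$

*Proof.* On histories obeying the rule of $v$, we have $\hat\nu_v(X_v)=\pi_v(\xi_v)\prod_{e\text{ into }v}K_e(h_e|x_e)$. The kernels of the two directions of an edge multiply to $\mathbb P(h_e|x_e)$. Therefore

$$\sum_v\kappa_v=\Phi+\sum_ed_e. \tag{1}$$

At a variable, $\kappa_i\ge\frac1l\sum_{e\in\partial i}d_e$. At a check, any $k-1$ spins determine $\xi_a$, so $\kappa_a\ge(k-1)\log2-H(\xi_a)\ge\frac{k-1}k\sum_{e\in\partial a}d_e$. Substitution in (1) gives $(1/l-1/k)\sum_ed_e\le\Phi$. This proves the first bound.

For an edge $e$ leaving $v$, data processing gives

$$\mathbb E\sum_{\text{slots}}\mathrm{KL}(\rho\|\hat\rho)=\mathbb E\log(K_e/\hat K_e)\le\kappa_v .$$

Relative entropy dominates $\sum(\sqrt\rho-\sqrt{\hat\rho})^2$. Hence $(1-e^{-\tau/2})^2\,\mathbb E\sum\omega\le\kappa_v$, and Markov's inequality bounds trips of the second kind.

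Let $E$ be the event of a trip of the first kind. Replacing $K_e$ by $\hat K_e$ in the law of $X_e$ multiplies the probability of $E$ by at least $e^\tau$. The same Hellinger inequality gives $(e^{\tau/2}-1)^2\,\mathbb P(E)\le\kappa_v$. ∎

Until it trips, a true source is close to the cavity source under every policy.

**Lemma 7.** *There is a randomized causal filter, knowing $\sigma$ and the inputs, that turns the replies of $\hat K_e$ into replies with kernel $K_e$. Say that it slips if it alters a reply at a slot before the first trip. Under any policy, it slips with probability at most $3\tau$.*

*Proof.* With probability $e^{-2\tau}$ the filter starts by copying. It stops copying at the first trip, or at the first reply $b$ with $\hat\rho(b)>e^\tau\rho(b)$. Let $A(h)$ be the probability that it outputs $h$ while still copying. This is either $0$ or $e^{-2\tau}\hat K_e(h|\sigma)$, and the stopping rule ensures $A(h)\le K_e(h|\sigma)$.

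When not copying, the filter follows $h$ by the reply $b$ with probability proportional to $K_e(hb|\sigma)-A(hb)$. By induction, it outputs $h$ while not copying with probability $K_e(h|\sigma)-A(h)$. So its kernel is $K_e$.

It fails to start copying with probability at most $2\tau$. It rejects a reply before the first trip with probability at most $\tau$, because the $\omega$'s up to then sum to at most $\tau$. ∎

### 4.3 Flags do not start avalanches

**Lemma 8.** *Given $L$, $\tau$ and $\varepsilon'>0$, there is $\eta>0$ such that the following holds for large $N$. If $\Phi\le\eta N$, then*

$$\sum_v\mathbb P(v\text{ is flagged or receives a positive level})\le\varepsilon'N .$$

*Proof.* We grow a random subgraph $\Gamma\subseteq\mathbb T$. Initially it has no edges. Its nodes are those that are ever flagged, together with all lifts of nodes on cycles of $G$ of length at most $4L$.

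Cycle indefinitely through the simple paths of $G$ of lengths $2,\dots,4L$. At each step, add to $\Gamma$ every lift of the current path whose ends are in $\Gamma$ and whose interior nodes are not. These lifts are disjoint.

A path in $\mathbb T$ of length at most $4L$ whose projection is not simple has an interior node lying over a short cycle. Therefore the limiting $\Gamma$ contains all nodes of every path of length at most $4L$ between two of its nodes.

At a given step, let $\gamma_v,\gamma_e$ be the probabilities of belonging to $\Gamma$, and put $\Sigma=\sum_v\gamma_v$. Fix a small $\gamma>0$. By Lemma 6 and (G2), we can choose $\eta\le\gamma$ so that the initial value satisfies $\Sigma_0\le\gamma N/(20L)$.

We claim that $\Sigma$ never reaches $\gamma N$. Otherwise, stop at the first step where it does, so that $\gamma N\le\Sigma\le2\gamma N$. Each added path contributes fewer than $4L$ nodes, and one more edge than nodes. Hence

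$$\sum_e\gamma_e-\Sigma\ \ge\ \frac{\Sigma-\Sigma_0}{4L}-\Sigma_0\ \ge\ \frac{\Sigma}{8L}. \tag{2}$$

We contradict (2) by an entropy estimate. Let $\Gamma_e$ be the indicator of $e\in\Gamma$, and let $\Gamma_v$ record the membership of $v$ and of its edges. Consider the field $Y_v=(\xi_v,\Gamma_v)$, $Y_e=(x_e,\Gamma_e)$.

At a finite step, the membership variables are functions of $X$ of finite range. Starting from $Y$, run the decoder with its levels, and then let the nodes flood their $X$-data for sufficiently many rounds. The result is equivalent to the field obtained from $X$ by the same flooding. By Lemma 5, $S(Y)\ge S(X)$.

Put $\psi(s)=s\log(1/s)$. Then

$$H(Y_v)\le\mathbb E\log\frac1{\pi_v(\xi_v)}+\psi(\gamma_v)+(k+1)\gamma_v,$$

$$H(Y_e)\ge\psi(\gamma_e)+\log2-3\gamma_e-8d_e .$$

For the second bound, a spin with mean $m$ has entropy between $\log2-m^2$ and $\log2-m^2/2$. When $\gamma_e\le1/2$, we have $\mathbb E[\mathbb E(x_e|\Gamma_e)^2]\le\gamma_e+2(|\mathbb Ex_e|+\gamma_e)^2\le3\gamma_e+8d_e$. When $\gamma_e>1/2$, the bound is trivial. Together with Lemma 6, these estimates give

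$$\sum_e\psi(\gamma_e)\le\sum_v\psi(\gamma_v)+O(\gamma N). \tag{3}$$

Take $\theta=1/(16L)$ and the corresponding $\delta$ in (G1). Put $\chi(s)=s\log_+(\delta s/2\gamma)$. At most $\delta N$ nodes have $\chi(\gamma_v)>0$, and $\gamma_e\le\gamma_v$ whenever $e\in\partial v$. Applying (G1) to level sets gives

$$\sum_e\chi(\gamma_e)\le(1+\theta)\sum_v\chi(\gamma_v). \tag{4}$$

With $\Lambda=\log(1/\gamma)$, every $s\in[0,1]$ satisfies

$$\chi(s)\le\Lambda s,\qquad \chi(s)-\gamma\le\Lambda s-\psi(s)\le\chi(s)+s\log(2/\delta).$$

Adding (3) and (4) therefore yields

$$\Lambda\sum_e\gamma_e\le(1+\theta)\Lambda\Sigma+O(\gamma N),$$

with a constant depending only on $k,l,L$. For small $\gamma$ this contradicts (2), which proves the claim.

Finally, suppose that $v$ sends level $r\ge1$ along $e$. We show by induction on time that a path of length at most $2L-r$, avoiding $e$, joins $v$ to $\Gamma$. A flagged node is in $\Gamma$. A node with two positive incoming edges lies on a path of length at most $4L$ between nodes of $\Gamma$, so it is in $\Gamma$ too. In the remaining case we extend by one edge the path for the incoming level $r+1$.

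Thus every node counted in the lemma is within distance $2L$ of $\Gamma$. The sum is at most $k^{2L+1}\gamma N$, and we take $\gamma$ small. ∎

### 4.4 Density evolution at all times

Suppose that we interact with a source and then guess its spin. The source may also disclose one final observation before the guess. Its *value* is

$$V(\lambda)=\sup\sum_{\sigma=\pm1}\lambda_\sigma\,\mathbb P_\sigma(\text{guess}=\sigma),\qquad\lambda\in\mathbb R_+^2,$$

where the supremum is over policies and guessing rules. An ordinary channel $W$ is a special case, with value $V_W$. The next two lemmas are proved in Appendix B. The first is essentially the simulation theorem of [13].

**Lemma 9.** *A source with $V\le V_W$ can be simulated exactly from one output of $W$ and independent randomness.*

**Lemma 10.** *For every channel $W$ and $\beta\in(0,1)$ there is $\zeta>0$ such that any value with $V\le V_W+\zeta$ on $[0,1]^2$ satisfies $V\le V_{W_\beta}$. Moreover, some finite-output channel lies between $W$ and $W_\beta$.*

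Write $\overline W=W^*(Q_\alpha)$. Since $\overline W=(\mathcal T\overline W)_\alpha$, the sequence $\mathcal T^n\overline W$ decreases to a limit $U$. We have $U\preceq\mathcal T\overline W$, and so

$$\mathcal TU=U,\qquad U_\alpha\preceq\overline W,\qquad \mathcal T^nU_\alpha\to U. \tag{5}$$

No stability assumption on the BP fixed point is needed here. Put $\beta=\alpha/2$, and take $\zeta$ from Lemma 10 for $U$ and $\beta$.

A transcript on a directed edge is *good* if the edge has not tripped and all its replies have level at most $L$. A *strategy* is a deterministic table giving each reply as a function of the earlier inputs.

**Lemma 11.** *There is an even $L$, depending only on $k,l,Q,\alpha$, such that the following holds for $\tau\le\zeta/(12k^L)$. For each variable-to-check edge $e$, time $t$ and spin $\sigma$, there is a random triple $(f,g,o)$. Here $f,g$ are strategies for the slots up to time $t$, and $o$ is an output of $U$ on input $\sigma$. The triple satisfies:*

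*(i) $f$ has kernel $K_e$;*

*(ii) on every input sequence, $g$ agrees with $f$ on every good initial segment of the transcript of $f$;*

*(iii) the source that plays $g$ and discloses $o$ at the end has value at most $V_{U_\beta}$.*

*Proof.* We use induction on $t$. For $t=0$ there are no replies and the claim is trivial.

*Step 1: construction of $f$ and $o$.* Unroll the tree behind $e$ and direct its edges towards $e$. Give $e$ depth $0$. Call the edges of depth $L$ the *boundary*; they go from variables to checks. The tails of the edges of smaller depth are the *interior* nodes.

Starting from $x_e=\sigma$, draw the $\xi_v$ down the tree from the laws $\pi_v$. At each boundary edge $j$, draw an independent triple $(f_j,g_j,o_j)$ for time $t-1$, given its spin. Put a filter from Lemma 7 on each edge of depth less than $L$. Let $f$ be the strategy obtained by running all interior nodes against the $f_j$. Working up from the boundary shows that $f$ has kernel $K_e$.

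Let $o$ be the posterior mean of a uniform $\sigma$, given the interior channel outputs and all the $o_j$. It is an output of $\mathcal T^{L/2}U=U$.

*Step 2: at most one boundary edge is bad.* The *causal past* of a reply on $e$ is defined by cutoff times. The cutoff of $e$ is the time of the reply. The cutoff of any other edge is its last slot before the cutoff of its parent edge, or $0$ if there is none. Each node or boundary source is run up to the cutoff of the edge leaving it.

Suppose that the transcript of $f$ is good up to some reply, and that no filter slips in the causal past of that reply. Within this causal past, an edge of depth $r<L$ is untripped and has level at most $L+r$. Indeed, if this holds for one edge, its filter has altered nothing, so its tail has sent only levels at most $L+r<2L$. The tail is therefore unflagged. Its child edges are untripped and have levels at most $L+r+1$, and at most one of them has positive level.

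A boundary edge that is not good must then have level above $L$. All its ancestors have positive level. Two such edges would give some interior node two child edges of positive level. Hence at most one boundary transcript is not good.

*Step 3: construction of $g$.* A *blind run* uses no filters and treats all interior nodes as unflagged. It needs only the interior channel outputs and the boundary replies. We execute it lazily: first the causal past of the first reply on $e$, then the rest of the causal past of the second, and so on. Within each stage we use time order, with a fixed rule for ties.

Say that $j$ *dissents* when $f_j$ and $g_j$ first give different replies to the inputs it has received. For $n\ge1$, define run $n$ as follows. It is a blind run using all the $g_j$, until the $n$-th distinct edge dissents. From that reply on, this one edge uses $f_j$. There are no other switches. Let $\hat g$ be the strategy given by run $1$.

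In the situation of Step 2, property (ii) shows that at most one boundary edge dissents. So $\hat g$ agrees with $f$ up to the reply considered.

Let $g$ copy each reply of $f$ as long as the resulting transcript is good, and use the replies of $\hat g$ afterwards. Then (ii) holds. Under any policy, $g$ can differ from $\hat g$ only if a filter slips when that policy is played against $f$. Given the spin of a filter and the randomness outside its subtree, its inputs follow a policy. So some filter slips with probability at most $3\tau k^L$. With $o$ disclosed at the end in both cases,

$$V_g\le V_{\hat g}+6\tau k^L\le V_{\hat g}+\zeta/2\quad\text{on }[0,1]^2. \tag{6}$$

*Step 4: one exception carries little information.* Fix $\lambda\in[0,1]^2$, a policy and a guessing rule, and let $\sigma$ be uniform. Let $\hat\sigma_n$ be the guess made after run $n$ and the disclosure of $o$. Put

$$w_n=\mathbb E\big[\lambda_{\hat\sigma_n}\hat\sigma_n(\sigma-o)\big],\qquad|w_n|\le1 .$$

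The payoff against $\hat g$ is

$$\mathbb E\big[\lambda_{\hat\sigma_1}(1+\hat\sigma_1\sigma)\big]\le\mathbb E\max_{u=\pm1}\lambda_u(1+uo)+w_1=V_U(\lambda)+w_1. \tag{7}$$

The first dissenter is selected by hidden spins, so we bound $w_1$ indirectly. Mark each boundary edge independently with probability $s\in(0,\beta]$. Consider an observer who knows the marks, the interior channel outputs, and the whole triple at each marked edge. At an unmarked edge the observer can only interact with $g_j$ and then receive $o_j$.

This observer can perform the blind run that switches the first *marked* dissenter, and then compute $o$. That is run $n$ for an independent geometric index $n$, with probabilities $s(1-s)^{n-1}$.

Let $\mathcal G$ be everything the observer sees. By (iii) for the boundary edges and Lemma 9, it can be simulated from the interior channel outputs and one output of $(U_\beta)_s\preceq U_\alpha$ at each boundary edge. So $\mathcal G$ is degraded from $\mathcal T^{L/2}U_\alpha$. It also contains the data defining $o$. Writing $M_2(W)$ for the second moment of the posterior mean, we get

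$$\mathbb E\big(\mathbb E[\sigma|\mathcal G]-o\big)^2\le M_2(\mathcal T^{L/2}U_\alpha)-M_2(U)=:\delta_L^2 .$$

By (5), $\delta_L\to0$. Consequently

$$\Big|\sum_{n\ge1}s(1-s)^{n-1}w_n\Big|\le\delta_L\qquad\text{for all }s\in(0,\beta]. \tag{8}$$

As $L\to\infty$, (8) and $|w_n|\le1$ force $w_1\to0$, uniformly over all such sequences. Otherwise a diagonal subsequence would converge to a bounded nonzero sequence whose power series vanishes on an interval inside the unit disk.

Choose $L$ so that (8) implies $|w_1|\le\zeta/2$. This choice does not depend on the decoder, on $t$, or on $\tau$. By (6) and (7), $V_g\le V_U+\zeta$ on $[0,1]^2$. Lemma 10 gives (iii). ∎

### 4.5 Proof of Proposition 4

Fix a variable $i$ and consider the law $\hat\nu_i$. Realize each of its $l$ true sources by a filter, a check node, and the strategies $f_j$ of Lemma 11 on the other edges entering that check.

Suppose that $i$ is unflagged and receives only level $0$, and that none of the $l$ filters slips. In the causal past of its decision, the checks are then unflagged and the transcripts of the $f_j$ are good. So the decision equals that of the blind run against the $g_j$.

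By Lemma 9, this blind decision can be simulated from $y_i$ and independent outputs of $U_\beta$ at the $l(k-1)$ neighboring spins. By (5), it errs with probability at least $\mathrm{err}(U_\beta)\ge P_{\rm BP}(Q_\alpha)$. Pinsker's inequality transfers the estimate to the actual law of $X_i$:

$$\mathbb P(\hat x_i\ne x_i)\ge P_{\rm BP}(Q_\alpha)-3l\tau-\sqrt{\kappa_i/2}-\mathbb P(i\text{ is flagged or receives a positive level}).$$

Take $L$ from Lemma 11, and then $\tau\le\min\{\zeta/(12k^L),\varepsilon/(18l)\}$. By Lemmas 6 and 8, for small $\eta$ each of the last two terms has average at most $\varepsilon/6$ over $i$. This proves Proposition 4, and with it Theorem 1. ∎

## 5 Conclusion

For random regular Gallager codes on the three standard channels, $p_d$ is the exact threshold for scheduled message passing of linear cost. Knowledge of the code, serial updates and a small linear amount of global advice do not move it. The reason is a free energy barrier, in the spirit of [1], although the relevant free energy belongs to the computation rather than to the spin Hamiltonian.

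Several problems remain open.

- Between $p_d$ and $p_c$, the total communication needed lies between orders $N\log\log\log N$ and $N\log N$, for $l\ge3$ and finite output alphabets. Proposition 4 has no length restriction, so the loss comes from Proposition 3 and the treatment of heavily loaded edges.
- For irregular ensembles the supersolution depends on the local degrees, and Lemma 11 does not apply as it stands.
- Schedules that depend freely on the data, and general random-access algorithms, are outside our model. For them the question in [1] is still open.

## Appendix A. Calculations: the replica bound

We prove Proposition 3. Let $n=\lfloor\log N/(10k\log q)\rfloor$ and $\mathcal Z=\{1,\dots,q\}^n$, so that $|\mathcal Z|^k\le N^{1/10}$.

The *type* of a labeling of the edges by $\mathcal Z$ consists of the empirical laws $t_V$ and $t_C$ of the ordered tuples of labels at variables and at checks. It determines the empirical law $t_E$ of a single label. There are $\exp(O(N^{1/10}\log N))$ types.

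At most $e^{NH(t_V)+MH(t_C)}$ labelings of the sockets have a given type. The random matching respects one of them with probability

$$\binom{Nl}{Nl\,t_E}^{-1}\le(Nl+1)^{|\mathcal Z|}e^{-NlH(t_E)} .$$

By Markov's inequality, with high probability every type has at most $\exp(NH(t_V)+MH(t_C)-NlH(t_E)+\sqrt N)$ labelings of $G$. Fix such a $G$.

Given the random labeling $Z$, label the edges by $n$ independent replicas of it. Describing first the type and then the labeling gives

$$nH(Z)\le\mathbb E\big[NH(t_V)+MH(t_C)-NlH(t_E)\big]+2\sqrt N. \tag{9}$$

The law $\mathbb Et_V$ is that of $n$ independent samples of $Z_{\partial i}$, for a uniform variable $i$. The histogram of the samples is sufficient for $i$, so they carry at most $q^k\log(n+1)$ information about $i$. By concavity,

$$N\,\mathbb EH(t_V)\le n\sum_iH(Z_{\partial i})+Nq^k\log(n+1).$$

The same argument applies to the checks.

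For the edges, concavity gives $Nl\,H(\mathbb Et_E)\ge n\sum_eH(Z_e)$. By Pinsker's inequality and the hypothesis, every coordinate of $t_E$ has variance at most $(nN^{-2/5})^{1/2}$. Jensen's inequality and $\log(1+u^2)\le u$ give

$$H(\mathbb Et_E)-\mathbb EH(t_E)\le\sum_{z\in\mathcal Z}\sqrt{\operatorname{Var}t_E(z)}\le|\mathcal Z|\,n^{1/4}N^{-1/10}=o(1).$$

Insert these bounds in (9) and divide by $n$. The error is $o(N)$, because $q^k\log(n+1)/n\to0$. ∎

## Appendix B. Calculations: values of sources

For a pair $W=(W_+,W_-)$ of finite measures, put $V_W(\lambda)=\int\max(\lambda_+dW_+,\lambda_-dW_-)$. We use two facts from Blackwell's theory of dichotomies [15].

- Every continuous, convex, nondecreasing, positively homogeneous $V$ on $\mathbb R_+^2$ equals $V_W$ for a pair with masses $V(1,0)$ and $V(0,1)$. If $V$ is piecewise linear, the pair can be taken finitely supported.
- For two pairs with the same masses, $W\preceq W'$ if and only if $V_W\le V_{W'}$.

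*Proof of Lemma 9.* For a partial transcript $h$, with its inputs fixed, let $V_h(\lambda)$ be the supremum over continuations of

$$\sum_\sigma\lambda_\sigma\,\mathbb P_\sigma(\text{the replies in }h\text{ occur and the guess is }\sigma).$$

Let $W^h$ be the corresponding pair. Its masses are $K(h|\pm)$. The simulator keeps a sample whose sub-probability law on the event of producing $h$ is $W^h$. It obtains the initial sample by degrading the output of $W$.

After an input $a$, we have $V_{ha}\le V_h$ with the same masses, so the sample can be degraded to $W^{ha}$. Before a reply, $V_h=\sum_bV_{hb}$. This is the value of the disjoint union of the $W^{hb}$, and degrading to that union produces both the reply and the next sample. At the end, $W^h$ is equivalent to the pair of laws of the final observation on the event $h$, so that observation can be produced too. ∎

*Proof of Lemma 10.* By homogeneity, and by exchanging the two spins, it suffices to consider $\lambda=(1,u)$ with $0\le u\le1$. Put $E(u)=1+u-V(1,u)$, and define $E_W$ likewise. Both are concave, nonnegative and nondecreasing, and vanish at $0$. We need $E\ge(1-\beta)E_W$.

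If $E_W\equiv0$ there is nothing to prove. Otherwise let $a=E_W'(0^+)\in(0,1]$, and choose $u_0\in(0,1]$ with $E_W(u_0)\ge(1-\beta/2)au_0$. Take $\zeta\le\beta E_W(u_0)/2$. For $u\ge u_0$ we get $E(u)\ge(1-\beta/2)E_W(u)$. For $u<u_0$, concavity gives

$$E(u)\ge\frac u{u_0}E(u_0)\ge(1-\beta/2)^2au\ge(1-\beta)E_W(u).$$

For the last assertion, interpolate $V_W$ linearly between finitely many rays, including the axes. A fine enough interpolation lies between $V_W$ and $V_W+\zeta$ on $[0,1]^2$, and is the value of a finite-output channel. ∎

## Appendix C. Calculations: the three standard channels

We prove Theorem 2. For the erasure channel $Q^p_\alpha=Q^{(1-\alpha)p}$, and the claim follows from monotonicity in $p$.

The other two channels are *soft*, meaning that their log-likelihood ratio is almost surely finite. Let $m_W(a)$ be the minimum mean square error of the input of $W$ under the prior $(a,1-a)$, divided by the prior variance. Then $m_{W_s}=(1-s)m_W$. If $W$ is soft, then $m_W(a)\to1$ as $a\to0$ or $a\to1$.

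We first note that

$$m_W\ge m_{W'}\ \text{ on }(0,1)\quad\Longrightarrow\quad m_{\mathcal TW}\ge m_{\mathcal TW'}\ \text{ on }(0,1). \tag{10}$$

To see this, change one leaf channel at a time and condition on all other observations. The posterior mean of the root is then an affine function of the posterior mean of that leaf.

Fix $p'<p$. Let $W=W^*(Q^{p'})$, and let $\mathcal T$ be the map for $Q^p$. Put $W^+=\lim_{\alpha\downarrow0}W^*(Q^p_\alpha)$. We claim that

$$m_{W^+}\ge m_W. \tag{11}$$

This is trivial if $W$ is perfect, so assume that it is not.

*The channel $W$ is soft.* Let $n=(k-1)(l-1)$ and $\varphi(t)=(1-(1-t)^{k-1})^{l-1}$. The probability $u$ that $W$ gives a finite log-likelihood ratio satisfies $u=\varphi(u)$. Its Bhattacharyya parameter $b=B(W)$ satisfies $0<b\le u$. The standard density evolution bound [3] gives $b\le B(Q^{p'})\varphi(b)<\varphi(b)$. The function $\varphi(t)/t$ is strictly unimodal, because

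$$\frac{t\varphi'(t)}{\varphi(t)}=\frac n{\sum_{j=0}^{k-2}(1-t)^{-j}}$$

is strictly decreasing. Since $\varphi(t)/t$ exceeds $1$ at $b$ and equals $1$ at $t=1$, it exceeds $1$ on $[b,1)$. Hence $u=1$.

*Revealed bits can be absorbed.* The check messages are finite and $Q^p$ is strictly degraded from $Q^{p'}$. So $m_{\mathcal TW}>m_W$ on $(0,1)$. Let $W'$ be $\mathcal TW$ with one of its $n$ leaves revealed. It is soft, since $k\ge3$. We have

$$m_{\mathcal T(W_s)}\ge(1-s)^nm_{\mathcal TW}+ns(1-s)^{n-1}m_{W'} .$$

Near $a=0$ and $a=1$ we have $m_{W'}\ge1-1/(4n)$, so the right side is at least $(1-s/4-O(s^2))m_W$. On the remaining compact interval it is at least $m_W$ for small $s$. Thus $m_{\mathcal T(W_s)}\ge(1-s/2)m_W$ everywhere, for small $s$.

With $\alpha=s/2$, this gives $m_{(\mathcal T(W_s))_\alpha}\ge m_{W_s}$. By (10) and induction, every density evolution iterate for $Q^p_\alpha$ satisfies $m\ge(1-s)m_W$. Passing to the limit and letting $s\to0$ proves (11).

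If $p>p_d$, choose $p'\in(p_d,p)$. Then $W$ is not perfect, and by (11) neither is $W^+$. Hence $\lim_{\alpha\downarrow0}P_{\rm BP}(Q^p_\alpha)=\mathrm{err}(W^+)>0$.

Finally, the monotone function $p\mapsto m_{W^*(Q^p)}(1/2)$ is continuous outside a countable set. At a continuity point, let $p'\uparrow p$ in (11). The channels $W^*(Q^p)\preceq W^+$ then have the same mean square error, so they are equivalent. ∎
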